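# Optimal Conditioning of the Wavelet-Vaguelette Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wavelet-Vaguelette Decomposition (WVD) replaces the orthonormal singular functions of an inverse problem by nearly orthogonal vaguelettes. We ask how near to orthogonal they can be made by the choice of an orthonormal dyadic wavelet basis. We treat operators with $K^*K$ a multiple of $(-\Delta)^{-\alpha}$, $\alpha>0$, such as integration and the Abel and Radon transforms. Our criterion is the ratio of the Riesz bounds of the vaguelettes.

This ratio is never below $2^\alpha$. Among bases with one scaling function on a given lattice, its minimum is exactly $(2R/r)^\alpha$, where $R$ and $r$ are the covering and packing radii of the dual lattice. In the plane the best such bases are therefore hexagonal. The minimum is attained by Schwartz wavelets, and never when the scaling function decays exponentially.

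Compact support nevertheless costs very little. For wavelets on the line, and their tensor products, generated by real filters with $2N$ taps, the least possible excess over the minimum is $2^{-N^2/2+O(N)}$. This order is reached by explicit filters with zeros in geometric progression. Daubechies' filters have an excess of order $2^{-N}/\sqrt N$.

**Keywords.** Vaguelettes, Singular Value Decomposition, Riesz Bounds, Radon Transform, Packing-Covering Ratio, Quadrature Mirror Filters.

## 1 Introduction

Consider an object $f$ on $\mathbb R^d$, seen through a linear operator $K$ and in white noise of level $\epsilon$. Write

$$\|f\|_{(s)}^2=(2\pi)^{-d}\int|\omega|^{2s}|\hat f(\omega)|^2\,d\omega ,$$

and suppose that $\|Kf\|_2=\|f\|_{(-\alpha)}$ for some $\alpha>0$. Up to constant factors, this covers the three examples of Donoho (1995): integration ($\alpha=1$), fractional integration with a real kernel, and the planar Radon transform ($\alpha=1/2$).

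By a *wavelet basis* we mean an orthonormal basis of $L^2(\mathbb R^d)$ of the form $\psi_\lambda(t)=2^{jd/2}\psi^{[i]}(2^jt-\gamma)$. Here $j\in\mathbb Z$, $\gamma$ runs over a lattice $\Gamma$, and there are finitely many mothers $\psi^{[i]}$. Donoho's decomposition attaches to it two families of vaguelettes,

$$K\psi_\lambda=\kappa_jv_\lambda,\qquad K^*u_\lambda=\kappa_j\psi_\lambda,\qquad\kappa_j=2^{-j\alpha},$$

where $u_\lambda$ is the solution of least norm. He showed that, for regular enough wavelets,

$$B_0\|a\|_{\ell^2}\le\Big\|\sum_\lambda a_\lambda u_\lambda\Big\|_2\le B_1\|a\|_{\ell^2},\tag{1}$$

with similar bounds for $(v_\lambda)$. He also observed that the WVD would be a singular value decomposition (SVD) if the two families coincided and were orthonormal.

### 1.1 The Condition Number of a WVD

Take the best constants in (1) and put

$$\chi_\alpha=B_1/B_0,$$

with $\chi_\alpha=\infty$ if the basis gives no WVD. An SVD would have $\chi_\alpha=1$. Our question is: *how small can $\chi_\alpha$ be, and which wavelets make it small?*

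The number has a statistical meaning. The normalized noise in the WVD coefficients has covariance between $B_0^2\epsilon^2I$ and $B_1^2\epsilon^2I$. So the data lie between two experiments with independent coordinates, whose sample sizes differ by the factor $\chi_\alpha^2$. A comparison of this kind underlies Donoho's minimax theorem. The number also has a numerical meaning: $\chi_1^2$ is the condition number of the Laplacian after diagonal preconditioning in the wavelet basis.

### 1.2 The Best Possible Value

**Theorem 1** *Every wavelet basis, in every dimension, has $\chi_\alpha\ge2^\alpha$.*

In particular, the vaguelettes are never orthonormal. In dimensions above one there is a second obstruction, which comes from the lattice.

Let $V_0$ be the closed span of the wavelets with $j<0$. We say that the basis *has a scaling function* $\phi$ if the $\Gamma$-translates of $\phi$ are an orthonormal basis of $V_0$. Let $\Gamma^*=\{k:k\cdot\gamma\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}$. Its *packing radius* $r$ is half the length of a shortest nonzero vector. Its *covering radius* $R$ is the largest distance from a point of $\mathbb R^d$ to $\Gamma^*$.

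**Theorem 2** *Fix $\alpha>0$ and a lattice $\Gamma$. Among wavelet bases on $\Gamma$ which have a scaling function,*

$$\min\chi_\alpha=(2R/r)^\alpha .$$

*The minimum is attained by real, band-limited Schwartz wavelets. It is not attained if $\int|\phi(t)|e^{c|t|}dt<\infty$ for some $c>0$.*

On the line $R=r$, so $2^\alpha$ is the minimum over all wavelet bases. For $\Gamma=\mathbb Z^d$ the minimum in Theorem 2 is $(2\sqrt d)^\alpha$.

Choosing the lattice is thus exactly the packing-covering problem of the geometry of numbers; see Schürmann and Vallentin (2006). In the plane it is elementary. A Delaunay triangle has circumradius at most $R$ and an angle at most $\pi/3$, so $2r\le\sqrt3R$, with equality only for the hexagonal lattice. For the Radon transform we get:

- on the square lattice, the best value is $8^{1/4}\approx1.68$;
- over all lattices, the best value is $2/3^{1/4}\approx1.52$, and only hexagonal lattices give it.

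Rogers (1950) showed that every dimension has a lattice with $R/r\le3$. So every dimension has Schwartz wavelets with $\chi_\alpha\le6^\alpha$, although the bound for tensor products grows with $d$.

### 1.3 Compact Support

Donoho's wavelets have compact support, and Theorem 2 says that a compactly supported scaling function cannot be optimal. We determine how close it can come.

By a *filter with $2N$ taps* we mean $m(\omega)=\sum_{l=0}^{2N-1}h_le^{-il\omega}$, with real $h_l$, such that $\hat\phi(\omega)=\prod_{j\ge1}m(2^{-j}\omega)$ defines an orthonormal scaling function. It generates the usual tensor-product basis on $\mathbb Z^d$, with $2^d-1$ mothers.

**Theorem 3** *Fix $\alpha>0$ and $d\ge1$. Over the tensor-product bases generated by filters with $2N$ taps,*

$$\inf\chi_\alpha=(2\sqrt d)^\alpha+2^{-N^2/2+O(N)},\qquad N\to\infty.$$

*For Daubechies' filter with $2N$ taps,*

$$\chi_\alpha-(2\sqrt d)^\alpha\asymp2^{-N}/\sqrt N,\qquad N\to\infty.$$

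The reason for the difference is that a sufficiently selective filter loses only at the frequencies $\pi\pm\pi/4$, $\pi\pm\pi/8$, and so on. Daubechies' filter puts all $N$ of its free zeros at $\pi$. We leave a bounded number there and move the rest to these frequencies.

### 1.4 Contents

Section 2 restates the problem in terms of Sobolev norms. Section 3 proves the lower bounds in Theorems 1 and 2, and section 4 constructs the optimal Schwartz wavelets. Sections 5, 6 and 7 prove Theorem 3. Section 8 discusses extensions and earlier work.

## 2 Reduction to Sobolev Norms

Let $Q_j$ be the projection on the wavelets of level $j$, and let $P_j=\sum_{l<j}Q_l$. For real $s$ put

$$D_s(f)=\sum_j4^{js}\|Q_jf\|_2^2 .$$

Let $\beta_s\le\infty$ be the least constant in

$$D_s(f)\le\beta_s^2\|f\|_{(s)}^2,\qquad f\in L^2.\tag{2}$$

By Fatou's lemma, it suffices to test (2) on the class $\mathcal T$ of $L^2$ functions whose spectrum is a compact subset of $\mathbb R^d\setminus\{0\}$.

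**Lemma 1** *The number $\beta_{-s}$ is also the least constant in*

$$\|f\|_{(s)}^2\le\beta_{-s}^2D_s(f),\qquad f\in L^2,\tag{3}$$

*and it suffices to test (3) on finite wavelet sums. Moreover $\chi_\alpha=\beta_\alpha\beta_{-\alpha}$.*

**Proof.** The norm $\|f\|_{(s)}$ is the supremum of $|\langle f,g\rangle|$ over $g\in\mathcal T$ with $\|g\|_{(-s)}\le1$. Likewise $D_{-s}(g)^{1/2}$ is its supremum over finite sums $f$ with $D_s(f)\le1$. With Cauchy–Schwarz, this gives the first assertion.

Our assumption on $K$ gives

$$\Big\|\sum a_\lambda u_\lambda\Big\|_2=\Big\|\sum a_\lambda2^{-j\alpha}\psi_\lambda\Big\|_{(\alpha)},\qquad\Big\|\sum a_\lambda v_\lambda\Big\|_2=\Big\|\sum a_\lambda2^{j\alpha}\psi_\lambda\Big\|_{(-\alpha)}.$$

So the upper Riesz bounds of the two families are $\beta_{-\alpha}$ and $\beta_\alpha$. Suppose both are finite. Then (2) supplies the lower bounds $1/\beta_\alpha$ and $1/\beta_{-\alpha}$. These are best possible because, by (2) and (3), the wavelet series of $f\in\mathcal T$ converges to $f$ in $\|\cdot\|_{(\pm\alpha)}$. ∎

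**Lemma 2** *(i) For $0<\theta<1$ we have $\beta_{\theta s}\le\beta_s^\theta$.*

*(ii) Let $\alpha_0\ge1$ and $\eta\ge0$. Suppose that a filter gives $\chi_{\alpha_0}\le2^{\alpha_0}(1+\eta)$ on the line. Then its tensor-product bases have $\chi_\alpha\le(2\sqrt d)^\alpha(1+\eta)$ for all $d$ and all $0<\alpha\le\alpha_0$.*

**Proof.** Part (i) is interpolation of weighted $L^2$ spaces (Stein and Weiss, 1958), applied to the map $\hat f\mapsto(\langle f,\psi_\lambda\rangle)$, since $\beta_0=1$.

For (ii), put $s=\alpha_0$ and let $\beta_{\pm s}$ be the one-dimensional constants. Decompose $f$ by the projections $Q_{j_1}\otimes\cdots\otimes Q_{j_d}$. The form $D_s$ gives each piece the weight $\max_i4^{j_is}$. Let $D^i$ be the form which gives it the weight $4^{j_is}$. Then

$$D^i\le D_s\le\sum_iD^i,\qquad\sum_i|\omega_i|^{2s}\le|\omega|^{2s}\le d^{s-1}\sum_i|\omega_i|^{2s}.$$

Applying (2) and (3) in each variable separately, we obtain

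$$\beta_s^{-2}D_s(f)\le\|f\|_{(s)}^2\le d^s\beta_{-s}^2D_s(f).$$

This is the claim for $\alpha=\alpha_0$, and (i) gives the rest. ∎

## 3 Lower Bounds

In this section we may assume that $\beta_\alpha$ and $\beta_{-\alpha}$ are finite. By (3) and (2),

$$\|f\|_{(\alpha)}\le2^{-\alpha}\beta_{-\alpha}\|f\|_2\quad(f\in V_0),\qquad\|f\|_{(\alpha)}\ge\beta_\alpha^{-1}\|f\|_2\quad(f\perp V_0).\tag{4}$$

### 3.1 Proof of Theorem 1

Suppose that $\chi_\alpha<2^\alpha$. Then the squares of the two constants in (4) are $\mu-\delta$ and $\mu+\delta$, for some $\mu>\delta>0$. Consider the Hermitian form

$$H(f,g)=(2\pi)^{-d}\int(|\omega|^{2\alpha}-\mu)\hat f\,\overline{\hat g}\,d\omega .$$

Take $f\ne0$ with spectrum in the set where $\big||\omega|^{2\alpha}-\mu\big|\le\delta/2$. Write $f=f_0+f_1$, with $f_0\in V_0$ and $f_1\perp V_0$. Both parts have finite $(\alpha)$-norm, and (4) gives

$$\operatorname{Re}H(f,f_1-f_0)=H(f_1,f_1)-H(f_0,f_0)\ge\delta\|f\|_2^2 .$$

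By the choice of $f$, the left side is at most $\frac\delta2\|f\|_2\|f_1-f_0\|_2=\frac\delta2\|f\|_2^2$. This is a contradiction. ∎

### 3.2 The Effect of the Lattice

Dilating a basis changes neither $\chi_\alpha$ nor $R/r$, so from now on $\Gamma$ has covolume one. A scaling function then satisfies $\sum_{k\in\Gamma^*}|\hat\phi(\omega+k)|^2=1$ almost everywhere. The operator $P_0$ acts on each vector $(\hat f(\omega+k))_k$ as the orthogonal projection on $(\hat\phi(\omega+k))_k$.

Let $2e$ be a shortest nonzero vector of $\Gamma^*$, so that $|e|=r$.

**Lemma 3** *A basis with a scaling function has $\beta_{-\alpha}\ge(2R)^\alpha$ and $\beta_\alpha\ge r^{-\alpha}$. If $\hat\phi$ is continuous, then*

$$\chi_\alpha^2\ge(2R/r)^{2\alpha}\Big[1+(4^\alpha-1)\Big(1-\max_\pm|\hat\phi(\pm e/2)|^2\Big)\Big].\tag{5}$$

**Proof.** Let $\tau>0$ be small. Multiply $\hat\phi$ by the indicator of the periodic set $\{\operatorname{dist}(\omega,\Gamma^*)>R-\tau\}$. This gives a nonzero $f\in V_0$ with $\|f\|_{(\alpha)}\ge(R-\tau)^\alpha\|f\|_2$. By (4), $\beta_{-\alpha}\ge(2R)^\alpha$.

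Next, for $|t|<\tau$, choose measurably a unit vector $(\hat f(e+t),\hat f(-e+t))$ orthogonal to $(\hat\phi(e+t),\hat\phi(-e+t))$. Put $\hat f=0$ elsewhere. Then $f\perp V_0$, so

$$\|f\|_2^2+(4^\alpha-1)\big(\|f\|_2^2-\|P_1f\|_2^2\big)\le D_\alpha(f)\le\beta_\alpha^2(r+\tau)^{2\alpha}\|f\|_2^2 .$$

In particular $\beta_\alpha\ge r^{-\alpha}$. No two points in the spectrum of $f$ are congruent modulo $2\Gamma^*$. Hence

$$\|P_1f\|_2^2=(2\pi)^{-d}\int|\hat f(\omega)|^2|\hat\phi(\omega/2)|^2d\omega .$$

Letting $\tau\to0$ gives (5). ∎

This proves the lower bound in Theorem 2. Suppose now that equality holds and that $\phi$ decays exponentially. By (5), after changing the sign of $e$ if necessary, $|\hat\phi(e/2)|=1$. The refinement equation gives $|\hat\phi(2\omega)|\le|\hat\phi(\omega)|\le1$, so $|\hat\phi(2^{-k}e)|=1$ for every $k\ge1$. The real-analytic function $t\mapsto|\hat\phi(te)|^2$ is therefore identically one, contrary to the Riemann–Lebesgue lemma. This proves the last assertion of Theorem 2.

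## 4 Smooth Wavelets Which Are Exactly Optimal

Let $\mathcal V$ be the Voronoi cell of $\Gamma^*$. The choice $\hat\phi=1_{\mathcal V}$ attains $(2R/r)^\alpha$, because $r\le|\omega|\le2R$ on $2\mathcal V\setminus\mathcal V$. But this $\phi$ is not even integrable. We show that the cutoff can be smoothed at no cost.

### 4.1 Two Linear Conditions

Let $|\cdot|_{\mathcal V}$ be the norm with unit ball $\mathcal V$. Nonzero points of $\Gamma^*$ have norm at least 2. We take $\hat\phi=\sqrt w$, where

$$w\ge0,\qquad\sum_{k\in\Gamma^*}w(\omega+k)=1,\qquad w(\omega)=0\ \text{ if }|\omega|_{\mathcal V}\ge4/3.\tag{6}$$

Then $w=1$ where $|\omega|_{\mathcal V}\le2/3$. As in Meyer's construction, $\phi$ is a scaling function, with $m(\omega)=\sum_k\hat\phi(2\omega+2k)$.

Denote the points of a coset of $\Gamma^*$ by $\omega_i$, and put $w_i=w(\omega_i)$. We impose two conditions on each coset; the sums run over the points with $w_i>0$. The first is

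$$\sum_iw_i\,G(|\omega_i|^2)\le1,\qquad G(y)=\frac{(4^\alpha-1)y^\alpha}{(4R^2)^\alpha-y^\alpha}.\tag{7}$$

Note that $G$ is increasing on $[0,4R^2)$ and $G(R^2)=1$. The second condition applies only if the coset has a point with $r/2<|\omega_1|<r$. Its other points then have length greater than $r$, and we require

$$(1-4^{-\alpha})\sum_i\frac{w_i}{1-(|\omega_i|/r)^{2\alpha}}\ge1.\tag{8}$$

**Lemma 4** *Conditions (6)–(8) imply $\beta_\alpha\le r^{-\alpha}$ and $\beta_{-\alpha}\le(2R)^\alpha$.*

**Proof.** The dilates $2^l\mathcal A$ of the shell $\mathcal A=\{2/3<|\omega|_{\mathcal V}<4/3\}$ partition $\mathbb R^d$ up to a null set. The projection $P_j$ is the identity on the shells $l<j$ and zero on the shells $l>j$. Being self-adjoint, it preserves shell $j$. So both sides of (2) split over the shells, and by dilation it suffices to treat $f$ with spectrum in $\mathcal A$. For such $f$,

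$$D_s(f)=\|f\|_2^2+(4^{-s}-1)\|P_0f\|_2^2 .$$

A coset which meets $\mathcal A$ has no point with $|\omega|_{\mathcal V}\le2/3$, so all its weight lies in $\mathcal A$. Index its points in $\mathcal A$ by $i$, and let $a=(\sqrt{w_i})$, a unit vector. The two desired inequalities become

$$\operatorname{diag}\big((2R/|\omega_i|)^{2\alpha}-1\big)\ge(4^\alpha-1)aa^*,$$

$$\operatorname{diag}\big((|\omega_i|/r)^{2\alpha}-1\big)+(1-4^{-\alpha})aa^*\ge0 .$$

The first diagonal is positive, so the first inequality is equivalent to (7).

The second is trivial unless some $|\omega_1|<r$. In that case $|\omega_1|>2r/3$, so (8) applies. The matrix is positive definite on the span of the other coordinates, and so has at most one nonpositive eigenvalue. Condition (8) says that its determinant is nonnegative. ∎

### 4.2 Local Solutions

Both conditions are linear in the weights. So it is enough to solve them near each coset, and then use a partition of unity.

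Fix a coset and let $\omega_1,\dots,\omega_n$ be its shortest points, of length $\ell\le R$. They lie in $\mathcal V$. For small $t$ we distribute the weight among the points $\omega_i+t$.

If $n=1$, or if $r<\ell<R$, put all the weight on $\omega_1+t$. Then (7) holds because $|\omega_1+t|\le R$. If (8) applies, then $n=1$, and (8) reduces to $|\omega_1+t|\ge r/2$.

There remain the cases $n>1$ with $\ell=r$ or $\ell=R$. In both there are $c_i>0$ with $\sum c_i=1$ and $\sum c_i\omega_i=0$. Indeed, if $\ell=r$, there are just two points, and they are antipodal. If $\ell=R$, then $\min_i|\omega_i+t|^2\le R^2$ for small $t$. This forces $\min_i\omega_i\cdot t<0$ for every $t\neq0$, so $0$ is interior to the convex hull of the $\omega_i$. We put

$$w_i(t)=c_i(1-T\,\omega_i\cdot t),$$

choosing $T$ large and then $|t|$ small. These weights are positive and sum to one.

Condition (7) needs checking only if $\ell=R$. Then

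$$\sum_iw_i(t)G(|\omega_i+t|^2)=1-2TG'(R^2)\sum_ic_i(\omega_i\cdot t)^2+O(|t|^2).$$

The implied constant does not depend on $T$, since the weights lie in $[0,1]$. The $\omega_i$ span $\mathbb R^d$, so (7) holds for large $T$.

Condition (8) needs checking only if $\ell=r$. Suppose that $|\omega_1+t|<r$, and put $y=-2\omega_1\cdot t>0$. Then $|\omega_1+t|^2\ge r^2-y$ and $|\omega_2+t|^2\ge r^2+y$. The sum in (8) is at least

$$\frac{w_1}{1-(1-y/r^2)^\alpha}-\frac{w_2}{(1+y/r^2)^\alpha-1}=\frac{r^2(w_1-w_2)}{\alpha y}+O(1)=\frac{r^2T}{2\alpha}+O(1).$$

Again the implied constant does not depend on $T$, so (8) holds for large $T$.

### 4.3 Completion of the Proof of Theorem 2

Cover $\mathbb R^d/\Gamma^*$ by finitely many small balls, each carrying a local solution on a neighborhood of its closure. Combine these solutions with the partition of unity obtained by normalizing the bumps $\exp(-1/(\tau^2-|t|^2))$, where $\tau$ is the radius of the ball. Then average $w(\omega)$ with $w(-\omega)$. The result is even and satisfies (6)–(8).

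It is a finite sum of such bumps, each multiplied by a smooth function that is positive on its support. Hence $|\partial^\nu w|\le C_{\nu,\theta}\,w^\theta$ for every $\nu$ and every $0<\theta<1$. On $\{w>0\}$ all derivatives of $\sqrt w$ are therefore $O(w^{1/4})$, and so $\sqrt w\in C_c^\infty$. Thus $\phi$ is real, band-limited and Schwartz.

To obtain the mothers, write

$$m(\omega)=2^{-d/2}\sum_{\gamma\in\Gamma/2\Gamma}e^{-i\gamma\cdot\omega}\mu_\gamma(2\omega),$$

using $0$ as the representative of its class. Then $\mu=(\mu_\gamma)$ is a smooth periodic unit vector with $\mu(-\omega)=\overline{\mu(\omega)}$. Also $\mu_0\ge0$, because $m\ge0$. The Householder reflection along $\mu+(1,0,\dots,0)$ is thus a smooth unitary matrix with the same symmetry and with first column $-\mu$. Its other columns define $2^d-1$ real, band-limited Schwartz wavelets. By Lemmas 1, 3 and 4 they have $\chi_\alpha=(2R/r)^\alpha$. ∎

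## 5 A Criterion on the Filter

For compactly supported wavelets all the levels interact, and there are no invariant shells. We use instead a quadratic functional of the scaling coefficients, which loses at each step of the pyramid algorithm at least the weighted energy of the wavelet coefficients produced at that step.

In sections 5–7 we work on the line and write

$$p(\omega)=|m(\omega+\pi)|^2=1-|m(\omega)|^2,\qquad\rho(x)=\sin^2(\pi\log_2x).$$

The function $p$ is even, and $\rho(2x)=\rho(x)$.

**Lemma 5** *For each $s\ne0$ there are $c\in(0,1/4)$ and $t_0\in(0,1/6)$ with the following property. Suppose that $0\le\eta\le1$ and that a filter satisfies*

$$\begin{array}{lll}
(F1)&p(\pi x)\le c\,x^{2|s|+3}(\rho(x)+\eta),&0<x\le0.3,\\
(F2)&p(\pi x)\le c,&0.3\le x\le\frac12-t_0,\\
(F3)&p(\frac\pi2-\pi t)\le\frac12-\frac t{4t_0},&0\le t\le t_0 .
\end{array}$$

*Then $\beta_s^2\le(1+\eta)\pi^{-2s}$ if $s>0$, and $\beta_s^2\le(1+\eta)(2\pi)^{-2s}$ if $s<0$.*

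**Proof.** *The functional.* Put $(b,\nu)=(4^{-s},1)$ if $s>0$, and $(b,\nu)=(1,2)$ if $s<0$. Define

$$\delta(x)=\begin{cases}(1-bx^{-2s})(2x-1)^\nu,&\frac12<x\le1,\\ c_0\,x\rho(x),&0<x\le\frac12.\end{cases}$$

On $(\frac12,1]$, $\delta$ is at least a positive multiple of $(x-\frac12)^2(1-x)$, while $\rho$ has double zeros at both ends. So we can fix $c_0\in(0,1)$ such that $\delta(x)\ge c_0x\rho(x)$ on all of $(0,1]$. Put

$$g(x)=x^{2s}\big(1-\delta(x)+\eta(1-3x)_+\big).$$

Then $0\le g(x)\le(1+\eta)x^{2s}$.

For $f\in\mathcal T$, let $C_j(\omega)=\sum_k\langle f,\phi_{j,k}\rangle e^{-ik\omega}$ and

$$E_j=\frac{4^{js}}{2\pi}\int_{-\pi}^\pi g(|\omega|/\pi)\,|C_j(\omega)|^2d\omega .$$

These integrals are finite, since $C_j$ vanishes near $0$ for large $j$ and (9) below bounds the earlier ones. We claim that

$$E_{j-1}+b\,4^{js}\|Q_{j-1}f\|_2^2\le E_j.\tag{9}$$

This will prove the lemma. Indeed, for large $J$ we have $C_J(\omega)=2^{J/2}\hat f(2^J\omega)\overline{\hat\phi(\omega)}$ on $(-\pi,\pi)$, and $|\hat\phi|\le1$. So $E_J\le(1+\eta)\pi^{-2s}\|f\|_{(s)}^2$. Summing (9) gives

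$$b\,4^sD_s(f)\le(1+\eta)\pi^{-2s}\|f\|_{(s)}^2,$$

which is the assertion for both signs of $s$.

*Reduction to a $2\times2$ matrix.* For $|\omega|<\pi/2$ put $x=|\omega|/\pi$, and

$$z=(C_j(\omega),C_j(\omega+\pi)),\qquad a=(m(\omega),m(\omega+\pi)),$$

$$X=g(x),\qquad Y=g(1-x),\qquad Z=4^{-s}g(2x).$$

The pyramid algorithm says that $\sqrt2\,C_{j-1}(2\omega)=\langle z,a\rangle$. Apart from the factor $4^{js}/2\pi$, the three terms of (9) are therefore the integrals over $|\omega|<\pi/2$ of

$$Z|\langle z,a\rangle|^2,\qquad b\big(|z|^2-|\langle z,a\rangle|^2\big),\qquad X|z_1|^2+Y|z_2|^2 .$$

So it suffices to show that, for almost every $x$,

$$\mathcal M=\operatorname{diag}(X-b,\,Y-b)+(b-Z)aa^*\ge0 .$$

The eigenvalues of $\mathcal M$ depend on $a$ only through $p=|a_2|^2$, and

$$\det\mathcal M=(X-Z)(Y-b)+p\,(b-Z)(X-Y).$$

From the definitions,

$$X-Z\ge x^{2s}\big(c_0x\rho(x)+\eta[(1-3x)_+-(1-6x)_+]\big),\tag{10}$$

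$$Y-b=\big((1-x)^{2s}-b\big)\big(1-(1-2x)^\nu\big).\tag{11}$$

Both are positive for almost every $x\in(0,\frac12)$. Thus $\mathcal M$ is positive definite at $p=0$, and remains so as $p$ increases until its determinant vanishes. It is enough to have

$$p(\pi x)\le U(x):=\frac{(X-Z)(Y-b)}{|b-Z|\,|X-Y|},\tag{12}$$

where $U=\infty$ if the denominator vanishes.

*Estimates of $U$.* All constants here depend only on $s$. The denominator in (12) is at most $C\max(1,x^{4s})$. For $x\le0.3$, the square bracket in (10) is at least $x/3$, and (11) is at least a positive multiple of $x^2$. Hence

$$U(x)\ge c\,x^{2|s|+3}(\rho(x)+\eta),\qquad x\le0.3 .$$

By (10) and (11), $U$ is also bounded away from zero on each compact subinterval of $[0.3,\frac12)$, uniformly in $\eta$.

Finally let $x=\frac12-t$ with $t<1/6$, so that $\eta$ plays no role. Then

$$X=4^{-s}(1-4st)+O(t^2),\qquad Y=4^{-s}(1+4st)+O(t^2).$$

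If $s>0$, then $Z=b^2+O(t)$, and

$$\frac{Y-b}{|X-Y|}=\frac12+O(t),\qquad\frac{X-Z}{|b-Z|}=1+O(t).$$

If $s<0$, then $Z=4^{-s}+O(t^2)$, and

$$\frac{X-Z}{|X-Y|}=\frac12+O(t),\qquad\frac{Y-b}{|b-Z|}=1+O(t).$$

In both cases $U\ge\frac12-Ct$ for small $t$. Choose $t_0\le1/(4C)$ in this range, and then choose $c$ small. Now (F1)–(F3) imply (12). ∎

## 6 Filters with Zeros in Geometric Progression

### 6.1 Construction

Put

$$y=\sin^2\omega,\qquad\xi_k=2^{-k-1}\pi,\qquad y_k=\sin^2\xi_k\le\tfrac12\quad(k\ge1),$$

and let $F(y)=(1-y)^{-1/2}$. Given $M\ge1$ and $n\ge0$, set $N=M+2n$ and

$$\Omega(y)=y^M\prod_{k=1}^n(y-y_k)^2 .$$

Let $S$ be the polynomial of degree less than $N$ which interpolates $F$ at the zeros of $\Omega$, counted with multiplicity. Define

$$p_{M,n}(\omega)=\tfrac12-\tfrac12\cos\omega\;S(\sin^2\omega).\tag{13}$$

This is a cosine polynomial of degree at most $2N-1$, and $p_{M,n}(\omega)+p_{M,n}(\omega+\pi)=1$.

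For $n=0$ we recover the polynomial of Daubechies (1988),

$$p_{M,0}(\omega)=\int_0^\omega\sin^{2M-1}t\,dt\Big/\int_0^\pi\sin^{2M-1}t\,dt,\tag{14}$$

since the right side has the form (13) and vanishes to order $2M$ at $0$.

**Lemma 6** *For $0\le\omega<\pi/2$ we have $p_{M,0}(\omega)\le y^M/2$ and*

$$0\le p_{M,n}(\omega)\le p_{M,0}(\omega)\prod_{k=1}^n\Big(\frac{y-y_k}{1-y_k}\Big)^2.\tag{15}$$

*Each factor of the product is at most one.*

**Proof.** We have

$$F(y)=\frac1\pi\int_1^\infty\frac{dt}{(t-y)\sqrt{t-1}} .$$

The error in interpolating $y\mapsto1/(t-y)$ at the zeros of $\Omega$ is $\Omega(y)/(\Omega(t)(t-y))$. Since $F(y)\cos\omega=1$, it follows that

$$p_{M,n}(\omega)=\frac{\cos\omega}{2\pi}\int_1^\infty\frac{\Omega(y)}{\Omega(t)}\,\frac{dt}{(t-y)\sqrt{t-1}} .$$

Now use $\Omega(t)\ge t^M\prod(1-y_k)^2$ and $t^M\ge1$. Finally $|y-y_k|\le1-y_k$, because $y_k\le\frac12$. ∎

Consequently $0\le p_{M,n}\le1$ everywhere. By the Fejér–Riesz theorem, $1-p_{M,n}=|m|^2$ for some $m$ with $2N$ real coefficients and $m(0)=1$. This $m$ satisfies $|m(\omega)|^2+|m(\omega+\pi)|^2=1$ and has no zero in $[-\pi/2,\pi/2]$. By the theorem of Mallat (1989), these properties imply that $m$ generates an orthonormal scaling function. We call the filter $m_{M,n}$.

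### 6.2 Performance

**Theorem 4** *For each $\alpha_0\ge1$ there is an $M_0$ such that, if $M\ge M_0$ and $n\ge1$, the tensor-product bases generated by $m_{M,n}$ satisfy*

$$\chi_\alpha\le(2\sqrt d)^\alpha\big(1+4^{-n(n-1)}\big)$$

*for all $d\ge1$ and all $0<\alpha\le\alpha_0$.*

**Proof.** By Lemmas 1 and 2, it suffices to check (F1)–(F3) for $s=\pm\alpha_0$ with $\eta=4^{-n(n-1)}$.

By (14), $p_{M,0}$ is increasing and convex on $[0,\pi/2]$, and equals $\frac12$ at $\pi/2$. For large $M$, its value at $\frac\pi2-\pi t_0$ is at most $c<\frac14$. So it satisfies (F2) and (F3). By (15), so does $p_{M,n}$.

For (F1), let $\omega=\pi x$ with $x\le0.3$. We bound the product in (15).

If $x\ge2^{-n-1}$, choose $k\in\{1,\dots,n\}$ with $|\log_2x+k+1|\le\frac12$. Then

$$|y-y_k|\le\pi|x-2^{-k-1}|\le\pi|\log_2x+k+1|\le\tfrac\pi2\sqrt{\rho(x)} .$$

Keeping only this factor, we find that the product is at most $\pi^2\rho(x)$.

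If $x<2^{-n-1}$, then $y\le y_k$ for all $k\le n$. Convexity gives $\tan\xi_k\le2^{1-k}$, so the product is at most

$$\prod_{k=1}^n\tan^4\xi_k\le\prod_{k=1}^n2^{-4(k-1)}=\eta .$$

In both cases

$$p_{M,n}(\pi x)\le\pi^2y^M(\rho(x)+\eta).$$

Put $l=\lceil\alpha_0+3/2\rceil$. Since $\sin^2(0.3\pi)<2/3$, we have $y^M\le(\pi x)^{2l}(2/3)^{M-l}$. So (F1) holds for large $M$, uniformly in $n$. ∎

Given a large $N$, take $M\in\{M_0,M_0+1\}$ with the parity of $N$, and $n=(N-M)/2$. Then $4^{-n(n-1)}=2^{-N^2/2+O(N)}$. This is the upper bound in the first part of Theorem 3.

These wavelets have $M$ vanishing moments and, by (3), belong to the Sobolev space $H^{\alpha_0}$. Taking $\alpha_0$ large therefore gives them any regularity that Donoho's theory requires. This affects only the $O(N)$ term.

### 6.3 Daubechies' Filters

We have seen that $p_{N,0}$ satisfies (F2) and (F3) for large $N$. The denominator in (14) is of order $N^{-1/2}$. For $\omega\le0.3\pi$, inserting a factor $\cos t$ in the numerator changes it by a bounded factor. Hence

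$$p_{N,0}(\omega)\asymp y^N/\sqrt N,\qquad0\le\omega\le0.3\pi.\tag{16}$$

With $l$ as above, $y^N\le(\pi x)^{2l}y^{N-l}$. If $x\le\frac14+\frac1N$, then $y\le\frac12+\frac\pi N$, so $y^{N-l}\le C2^{-N}$. If $\frac14+\frac1N\le x\le0.3$, then $y^{N-l}\le(2/3)^{N-l}$, while $\rho(x)$ is at least a positive multiple of $N^{-2}$.

So (F1) holds for large $N$ with $\eta=C'2^{-N}/\sqrt N$. Lemmas 5 and 2 give the upper bound in the second part of Theorem 3.

## 7 No Filter Does Essentially Better

For a tensor-product basis take $e=(\pi,0,\dots,0)$ in (5). The one-dimensional scaling function has $|\hat\phi(\pm\pi/2)|^2=\prod_{k\ge1}(1-p(\xi_k))$. Hence

$$\chi_\alpha^2\ge(2\sqrt d)^{2\alpha}\Big[1+(4^\alpha-1)\sup_{k\ge1}p(\xi_k)\Big].\tag{17}$$

For Daubechies' filter, $p(\xi_1)\asymp2^{-N}/\sqrt N$ by (16). This completes the second part of Theorem 3. The first part is completed by the next lemma.

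**Lemma 7** *There is an absolute constant $C$ such that every filter with $2N$ taps satisfies*

$$\sigma:=\sup_{k\ge1}p(\xi_k)\ge2^{-N^2/2-CN}.$$

**Proof.** We show that if $\sigma$ were smaller, a slight change of the filter would give $p$ more zeros than orthogonality allows.

Write $p(\omega)=|q(e^{i\omega})|^2$, where $q$ is a real polynomial of degree less than $2N$. Then $|q|\le1$ on the unit circle. Put $n=\lfloor N/2\rfloor+1$, so that $N+1\le2n\le2N$. Let $L$ be the Lagrange interpolant of $q$ at the $2n$ points $e^{\pm i\xi_k}$, $1\le k\le n$. It has real coefficients.

Each of the nodes $e^{\pm i\xi_l}$ is at distance at least $2^{-l-1}$ from every other node. So each denominator in Lagrange's formula has modulus at least $\prod_{l=1}^n4^{-l-1}=2^{-n^2-3n}$. Therefore

$$\theta:=\max_{|z|=1}|L(z)|\le2n\,2^{n^2+5n}\sqrt\sigma.\tag{18}$$

Define polynomials $P$ and $\tilde P$, of degree less than $2N$, by

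$$P(\cos\omega)=|q(e^{i\omega})|^2,\qquad\tilde P(\cos\omega)=|(q-L)(e^{i\omega})|^2 .$$

On $[-1,1]$ we have $|P-\tilde P|\le\theta(2+\theta)$. By Bernstein's growth estimate for polynomials,

$$|P(z)-\tilde P(z)|\le5^{2N}\theta(2+\theta),\qquad|z|\le2.\tag{19}$$

Also $\tilde P$ is nonnegative on $[-1,1]$ and vanishes at $\cos\xi_1,\dots,\cos\xi_n$. These zeros are therefore at least double.

Let $\Omega_1$ be a monic polynomial of degree $N+1$ dividing $\prod_{k\le n}(y-y_k)^2$. For a polynomial $A$ put

$$\Lambda(A)=\frac1{2\pi i}\oint_{|y|=3/4}\frac{A(\sqrt{1-y})}{\sqrt{1-y}}\,\frac{dy}{\Omega_1(y)} .$$

This is the $N$-th divided difference of $A(\sqrt{1-y})/\sqrt{1-y}$ at the zeros of $\Omega_1$. In particular $\Lambda(\tilde P)=0$.

On the other hand, $p(\omega)+p(\omega+\pi)=1$, so $p$ has the form (13) with some $S$ of degree less than $N$. Thus $P(\sqrt{1-y})/\sqrt{1-y}=\frac12(F(y)-S(y))$. The divided difference annihilates $S$, so for some $y_*\in[0,\frac12]$,

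$$\Lambda(P)=\frac{F^{(N)}(y_*)}{2\,N!}\ge\frac12\binom{2N}N4^{-N}\ge4^{-N}.$$

On the contour, $|\Omega_1|\ge4^{-N-1}$ and $\frac12\le|\sqrt{1-y}|\le2$. With (19) this gives

$$4^{-N}\le|\Lambda(P-\tilde P)|\le2\cdot4^{N+1}5^{2N}\theta(2+\theta).$$

Hence $\theta\ge2^{-CN}$. By (18), $\sigma\ge2^{-2n^2-C'N}$, and $2n^2=N^2/2+O(N)$. ∎

## 8 Discussion

### 8.1 Refinements and Extensions

*Other quasi-singular values.* Nothing is gained by replacing $2^{-j\alpha}$ with another sequence depending on $j$ alone. Suppose that $\sum_jc_j4^{j\alpha}\|Q_jf\|_2^2$ is equivalent to $\|f\|_{(\alpha)}^2$ on finite wavelet sums. Testing on single wavelets shows that $(c_j)$ is bounded above and away from zero. By dilation, every shift of $(c_j)$ works with the same constants. A Banach limit of the shifts gives a constant sequence, again with the same constants.

*Several scaling functions.* Suppose that $V_0$ is generated by $n$ orthonormal scaling functions. Let $\ell_n(\omega)$ be the $n$-th smallest of the numbers $|\omega+k|$, $k\in\Gamma^*$. Put $R_n=\max\ell_n$ and $r_n=\min\ell_{n+1}$. With no requirement of localization,

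$$\min\chi_\alpha=(2R_n/r_n)^\alpha .$$

For the lower bound, note that $V_0$ now has dimension $n$ on almost every coset. Some nonzero vector in this space vanishes at the $n-1$ shortest points. Some nonzero vector carried by the $n+1$ shortest points is orthogonal to it. Use these vectors in the proof of Lemma 3, near a maximum of $\ell_n$ and a minimum of $\ell_{n+1}$ respectively.

For the upper bound, let $\mathcal B$ be the set of points which are among the $n$ shortest in their coset, and let $V_0$ consist of the functions with spectrum in $\mathcal B$. This set is star-shaped, because $\#\{k:2\omega\cdot k+|k|^2<0\}$ is nondecreasing along rays. It lies between the balls of radii $r_n$ and $R_n$. The sets $\mathcal B$ and $2\mathcal B\setminus\mathcal B$ split into $n$ and $(2^d-1)n$ fundamental domains. Their indicators are the Fourier transforms of the scaling functions and the mothers.

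Since $\ell_n$ is periodic and 1-Lipschitz, $R_n-r_n\le R$, while $r_n\to\infty$. So the constant $2^\alpha$ in Theorem 1 cannot be improved in any dimension.

### 8.2 Limitations

We have not computed $M_0$, so Theorem 4 does not say which short filter is best. Theorem 3 concerns tensor products only. We do not know whether compactly supported orthonormal wavelets can approach the hexagonal optimum. For $d\ge2$ and bases without scaling functions, our only lower bound is Theorem 1. Finally, $\chi_\alpha$ controls the comparison of the WVD noise with independent noise. We do not claim that minimizing it minimizes the risk over any particular class of objects.

### 8.3 Precedents

The finiteness of $\chi_\alpha$ for regular wavelets is the wavelet characterization of Sobolev spaces (Meyer, 1990), which Donoho (1995) brought to inverse problems. General conditions for such norm equivalences are given by Dahmen (1996), and for Riesz bases of vaguelettes by Didier, Jaffard and Pipiras (2012). Ebner et al. (2023) extend the WVD to redundant frames. Diagonal preconditioning in wavelet bases appears in Jaffard (1992), and Beylkin (1992) computed the resulting condition numbers numerically for some of Daubechies' wavelets. Babenko and Spektor (2007) found asymptotically sharp bounds for individual wavelet coefficients. We know of no earlier determination of the best ratio of the two Riesz bounds over all wavelets, over lattices, or over filters of a given length.

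Several of our tools are borrowed. Section 3.1 is the spectral gap argument for off-diagonal perturbations, as in Davis and Kahan (1970). Working coset by coset is standard for shift-invariant spaces (de Boor, DeVore and Ron, 1994), and the dimension count in Lemma 3 is of the kind used for widths. Smooth frequency windows are Meyer's, and completing a filter by a Householder reflection is a standard device. The functional $E_j$ is a storage function in the sense of Willems (1972). Moving some zeros of an orthogonal filter away from $\pi$ is also an existing idea: Volkmer (1995) and Ojanen (2001) used it to increase smoothness. Here the positions of the zeros are dictated by (17).
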